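# Stabilizing Approximate Value Iteration: Error Margins from the Length of Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value iteration started from an admissible policy is analyzed when each iteration commits an error of at most $cQ(x)$, where $Q$ is a positive definite state penalty and $c<1$. The available theorems for this scheme require the initial value function to be at most $\gamma Q$ and $c$ to be of order $1/\gamma$. Under an explicit condition on the training domain, a stability criterion is proved which contains these theorems and does not involve $\gamma$. It bounds the *length* of trajectories, measured by how much the errors vary along them, and it covers fixed and evolving policies. For plants sampled with period $\Delta$, with quadratic utility and initial cost $O(|x|^2/\Delta)$, it gives a margin of order $\Delta/\omega(\Delta)$ for errors with modulus of continuity $\omega$, when the number of iterations per step is bounded. This order is optimal in the worst case. In particular, Lipschitz errors have a margin independent of $\Delta$, whereas the earlier margins are $O(\Delta)$. For smooth Euler-sampled control-affine plants on a compact convex domain, with critics from a fixed finite-dimensional space of smooth functions, the bound $cQ$ alone gives such a margin for small $\Delta$. Lipschitz errors also have a positive margin on a class of plants for which no finite $\gamma$ exists.

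## I. Introduction

Adaptive/approximate dynamic programming (ADP) computes feedback laws by fitting a function approximator, the critic, to successive Bellman updates [1]. When learning takes place online, the intermediate policies act on the plant, so they must stabilize it. Value iteration (VI) has this property if it starts from the value function of an admissible policy and is carried out exactly [2]. In practice every update carries a fitting error, and the question is which errors can be tolerated.

The closest results on this question are those of Heydari [2, Theorems 7–9], [3]. Suppose that the errors of approximate VI (AVI) satisfy

$$|\epsilon^i(x)|\le cQ(x),\tag{1}$$

and that the value function of the initial policy satisfies $V^0\le\gamma Q$. Then each fixed policy, respectively the evolving policy, is stabilizing if

$$c<1+2\gamma-\sqrt{4\gamma^2+4\gamma},\qquad\text{respectively}\qquad c<1+4\gamma-\sqrt{16\gamma^2+8\gamma}.\tag{2}$$

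These margins are below $1/(4\gamma)$ and $1/(8\gamma)$. The constant $\gamma$ measures the *duration* of a transient in time steps. It is at least of order $1/\Delta$ for a plant sampled with period $\Delta$, so the margins vanish under fast sampling. For plants that cannot be stabilized exponentially it can be infinite, and then (2) gives nothing.

Among related studies, Postoyan et al. [4] treat AVI under general stabilizability and detectability conditions and obtain local practical stability. The recent analysis of stopping criteria in [5] assumes exact updates and leaves approximation errors to future work. In continuous time, Jones and Peet [6] bound the suboptimality of a controller by the Sobolev error of a single approximate value function. Mou and Zhu [7] use ellipticity to obtain approximation bounds that are uniform in the time step, for policy evaluation of diffusions. To the author's knowledge, no published result gives a stability margin for the iterates of nonlinear AVI that is uniform in the sampling period.

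This study shows that duration can be replaced by length. As in [2], two iterates are compared along one trajectory. The new step is to compare each error function with *itself* at two points of that trajectory, instead of comparing two different error functions at one point. The algorithm and its policies are unchanged. Under (1) and the standing assumptions of Sections II and III, the contributions are as follows.

First, Theorem 1 gives a length criterion for stability under fixed and evolving policies, with an estimate of the region of attraction (EROA) and a bound on the incurred cost. It needs no constant $\gamma$, and it contains (2).

Second, the criterion is evaluated for slowly moving plants with quadratic utility and a bounded number of iterations per time step. For sampled plants with $V^0\le\Gamma|x|^2/\Delta$, errors with modulus of continuity $\omega$ are tolerated up to order $\Delta/(\Gamma\omega(\Delta))$. Lipschitz errors are also tolerated on a class of plants with $\gamma=\infty$ (Theorem 2). For smooth Euler-sampled control-affine plants on a compact convex domain, with a fixed smooth linear architecture, (1) suffices for all small $\Delta$ once $c$ is below a constant independent of $\Delta$ (Theorem 3).

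Third, two converse results are proved. For fixed policies on plants whose two actions are to move and to wait, the criterion is exact for every family of errors, apart from the case of equality (Theorem 4). For sampled plants, the order $\Delta/(\Gamma\omega(\Delta))$ cannot be improved for any modulus (Theorem 5). In particular, some restriction beyond (1) is necessary for a margin uniform in $\Delta$.

Section II states the problem and Section III describes the iteration. Section IV proves the criterion, Section V applies it, and Section VI establishes its sharpness. Section VII concludes.

## II. Problem Formulation

Consider the plant and cost

$$x_{k+1}=f(x_k,u_k),\qquad J=\sum_{k=0}^\infty U(x_k,u_k),\tag{3}$$

where $x_k\in\mathbb R^n$, $u_k\in\mathbb U\subset\mathbb R^m$, and the utility satisfies $U(x,u)\ge Q(x)\ge0$. The choice $U=Q(x)+u^TRu$ of [2] is included. The training domain $\Omega$ is a closed set with the origin in its interior, possibly all of $\mathbb R^n$. The Euclidean norm is $|\cdot|$, and $\mathbb N$ contains $0$.

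**Assumption 1.**

(a) $Q$ is continuous, $Q(0)=0$, and $\inf\{Q(x):x\in\Omega,\ |x|\ge\delta\}>0$ for every $\delta>0$.

(b) An initial policy $h^{-1}$ is given whose closed loop maps $\Omega$ into $\Omega$. Its value function $V^0$ is finite on $\Omega$, vanishes at the origin, and is continuous there.

**Definition 1.** A *path* from $x$ is a sequence $\xi=(\xi_j,v_j)_{j\ge0}$ in $\Omega\times\mathbb U$ with $\xi_0=x$, $\xi_{j+1}=f(\xi_j,v_j)$, and $J(\xi):=\sum_jU(\xi_j,v_j)<\infty$.

By Assumption 1(a), $\xi_j\to0$ along every path.

## III. ADP-based Solution

Stabilizing AVI [2] starts from an approximate value function of $h^{-1}$, which satisfies

$$\hat V^0(x)=U(x,h^{-1}(x))+\hat V^0\big(f(x,h^{-1}(x))\big)+\epsilon^{-1}(x),\qquad x\in\Omega.\tag{4}$$

For $i\in\mathbb N$ and $x\in\Omega$ it continues with

$$W^i(x)=\min_{u\in\mathbb U}\Big(U(x,u)+\hat V^i(f(x,u))\Big),\tag{5}$$

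$$\hat V^{i+1}(x)=W^i(x)+\epsilon^i(x).\tag{6}$$

The control $\hat h^i(x)$ is any minimizer in (5). A sequence of critics generated in this way is called a *run*.

**Assumption 2.**

(a) The minima in (5) are attained, and $\hat V^0$ vanishes and is continuous at the origin. For some $c\in[0,1)$, (1) holds on $\Omega$ for all $i\ge-1$.

(b) For some $\bar r\in(0,\infty]$, one has $\hat V^i(x)\ge\bar r$ for all $x\notin\Omega$ and $i\in\mathbb N$.

A condition such as (b) is needed because (5) may evaluate a critic outside $\Omega$, where (1) gives no information. The proofs in [2], [3] apply their bounds at successor states. This is justified if the bounds hold on $\mathbb R^n$, or if the policies involved keep $\Omega$ invariant. Both cases are covered here with $\bar r=\infty$. In the second, one sets the critics to $+\infty$ outside $\Omega$, which leaves the run unchanged on $\Omega$.

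**Definition 2.** A *schedule of rate $s\in\mathbb N$* is a sequence $i_k\in\mathbb N$ with $0\le i_{k+1}-i_k\le s$. It operates the plant with $u_k=\hat h^{i_k}(x_k)$.

A fixed policy has rate $0$. The evolving policy $i_k=k$ of [2] has rate $1$.

For $i<0$, set $\hat V^i=\hat V^0$, $\epsilon^i=\epsilon^{-1}$, $\hat h^i=h^{-1}$ and $W^i=\hat V^0-\epsilon^{-1}$. Then (6) holds for all integers $i$. Moreover, for all integers $l\le i$ and all $x\in\Omega$,

$$W^i(x)\le U(x,\hat h^l(x))+\hat V^i\big(f(x,\hat h^l(x))\big),\quad\text{with equality if }l=i.\tag{7}$$

This follows from (5) if $i\ge0$, and from (4) if $i<0$.

## IV. Analysis of Stabilizing Approximate Value Iteration

Assumptions 1 and 2 are in force throughout this section. The first lemma is a standard comparison, as in [8] and [2, Theorem 6].

**Lemma 1.** *For every integer $i$, on $\Omega$,*

$$(1-c)Q\le\hat V^i\le(1+c)V^0,\qquad Q\le W^i\le(1+c)V^0-cQ.$$

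*Proof:* The trajectory of $h^{-1}$ is a path, so it tends to the origin. By (4), $\hat V^0$ is therefore the sum of $U+\epsilon^{-1}$ along it. Each term lies between $(1-c)U$ and $(1+c)U$, which proves the bounds on $\hat V^i$ for $i\le0$.

Suppose the bounds on $\hat V^i$ hold. Then $\hat V^i\ge0$ on $\mathbb R^n$ by Assumption 2(b), so $W^i\ge Q$. Using the control $u=h^{-1}(x)$ gives

$$W^i(x)\le U(x,u)+(1+c)\big(V^0(x)-U(x,u)\big)\le(1+c)V^0(x)-cQ(x).$$

Adding $\epsilon^i$ gives the bounds on $\hat V^{i+1}$. ∎

Let $\mathcal E$ be any family of functions on $\Omega$ that contains all the $\epsilon^i$ and whose members satisfy $|e|\le cQ$. It may consist of the actual errors, or of all errors that the approximator could produce. Define

$$d(x,y)=\sup_{e\in\mathcal E}\big(e(y)-e(x)\big).\tag{8}$$

**Definition 3.** For $t\in\mathbb N$, the *$t$-length* of a path is

$$L_t(\xi)=\sum_{j=1}^{t}d(0,\xi_j)+\sum_{j=0}^\infty d(\xi_j,\xi_{j+t+1}).\tag{9}$$

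The series converges absolutely, since $|d(x,y)|\le cQ(x)+cQ(y)$. If $\mathcal E=-\mathcal E$, then $d$ is a pseudometric and $L_0$ is the usual length of the path.

The next lemma replaces the semi-monotonicity lemma of [2], [3]. It uses the same path but groups the errors differently.

**Lemma 2.** *Let $i\in\mathbb N$ and $\hat V^i(x)<\bar r$. There is a path $\xi$ from $x$ such that $(1-c)J(\xi)\le\hat V^i(x)$ and*

$$W^{i+t}(x)-\hat V^i(x)\le L_t(\xi)\qquad\text{for all }t\in\mathbb N.$$

*Proof:* Set $\xi_0=x$, $v_j=\hat h^{i-1-j}(\xi_j)$ and $\xi_{j+1}=f(\xi_j,v_j)$. Whenever $\xi_j\in\Omega$, (6) and the equality in (7) give

$$\hat V^{i-j}(\xi_j)=U(\xi_j,v_j)+\epsilon^{i-1-j}(\xi_j)+\hat V^{i-1-j}(\xi_{j+1}).\tag{10}$$

The first two terms on the right add up to at least $(1-c)U(\xi_j,v_j)\ge0$. By induction, $\hat V^{i-j}(\xi_j)<\bar r$ and hence $\xi_j\in\Omega$ for all $j$. Summing (10) shows that $(1-c)J(\xi)\le\hat V^i(x)$. Thus $\xi$ is a path, and $V^0(\xi_j)\to0$. By Lemma 1 the remainder in the summation vanishes, so

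$$\hat V^i(x)=J(\xi)+\sum_{j\ge0}\epsilon^{i-1-j}(\xi_j).\tag{11}$$

Since $i-1-j\le i+t-j$, (7) and (6) also give

$$W^{i+t-j}(\xi_j)\le U(\xi_j,v_j)+\epsilon^{i+t-j-1}(\xi_{j+1})+W^{i+t-j-1}(\xi_{j+1}).$$

Summing over $j$, with a remainder that again vanishes by Lemma 1, yields

$$W^{i+t}(x)\le J(\xi)+\sum_{j\ge1}\epsilon^{i+t-j}(\xi_j).\tag{12}$$

Subtract (11) from (12) and pair the terms with equal superscripts:

$$W^{i+t}(x)-\hat V^i(x)\le\sum_{j=1}^t\epsilon^{i+t-j}(\xi_j)+\sum_{j\ge0}\Big(\epsilon^{i-1-j}(\xi_{j+t+1})-\epsilon^{i-1-j}(\xi_j)\Big).$$

Every error vanishes at the origin, so the right side is at most $L_t(\xi)$. ∎

The main theorem requires a length bound only for paths whose cost is comparable to that of the initial policy.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $s\in\mathbb N$ and $\eta\in(0,1]$. Suppose that every path with*

$$(1-c)J(\xi)\le(1+c)\big(V^0(\xi_0)-Q(\xi_0)\big)+\eta Q(\xi_0)\tag{13}$$

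*satisfies*

$$L_t(\xi)\le(1-\eta)Q(\xi_0),\qquad t=0,\dots,s.\tag{14}$$

*Then the origin is asymptotically stable under every schedule of rate $s$, and $\{x:\hat V^{i_0}(x)<\bar r\}$ is an EROA. Every trajectory starting in this set remains in $\Omega$, converges to the origin, and satisfies*

$$\sum_{k=0}^\infty U(x_k,u_k)\le\hat V^{i_0}(x_0)/\eta.\tag{15}$$

*Proof:* The first step is to show that

$$W^{i+t}(x)\le\hat V^i(x)+(1-\eta)Q(x)\qquad\text{if }\hat V^i(x)<\bar r,\ \ 0\le t\le s.\tag{16}$$

Take the path of Lemma 2. If it satisfies (13), then (16) follows from (14). Otherwise,

$$\hat V^i(x)\ge(1-c)J(\xi)>(1+c)V^0(x)-cQ(x)-(1-\eta)Q(x),$$

and (16) follows from Lemma 1.

The rest is a relaxed Lyapunov argument, as in [9]. Put $i_{-1}=i_0$ and $\Psi_k=\hat V^{i_{k-1}}(x_k)$. If $\Psi_k<\bar r$, then $x_k\in\Omega$, and (16) gives

$$U(x_k,u_k)+\Psi_{k+1}=W^{i_k}(x_k)\le\Psi_k+(1-\eta)Q(x_k).$$

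Since $Q\le U$, it follows that $\Psi_{k+1}\le\Psi_k-\eta U(x_k,u_k)$. By induction, a trajectory with $\Psi_0<\bar r$ remains in $\Omega$. Summation gives (15), and hence $x_k\to0$.

Finally, Lemma 1 gives

$$(1-c)Q(x_k)\le\Psi_k\le\Psi_0\le(1+c)V^0(x_0).$$

By Assumption 1, the last inequality shows that the EROA contains a neighborhood of the origin, and the whole chain proves Lyapunov stability. ∎

Two extreme cases illustrate the criterion. If the same error $e$ is made at every iteration, then (9) with $\mathcal E=\{e\}$ telescopes to $-e(\xi_0)$, and every $c<1$ is tolerated. If nothing beyond (1) is known, the earlier conditions are recovered.

**Corollary 1.** *If $V^0\le\gamma Q$ on $\Omega$ and either inequality in (2) holds, then the hypothesis of Theorem 1 is satisfied for every $s$.*

*Proof:* Either inequality makes $\eta=1-(2\gamma-1)c$ positive. With this $\eta$, (13) implies $J(\xi)\le\gamma Q(\xi_0)$. The bound $d(x,y)\le cQ(x)+cQ(y)$ then gives $L_t(\xi)\le c\,(2J(\xi)-Q(\xi_0))\le(1-\eta)Q(\xi_0)$. ∎

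The estimate of $d$ in this proof charges every step the full size of the error, however little the state moves. The next section removes this loss.

## V. Analysis of Sampled and Non-exponentially Stabilizable Plants

**Assumption 3.** One has $Q(x)=|x|^2$ and $U(x,u)\ge|x|^2+|u|^2$. There are $\Delta,\Gamma>0$ and $\nu\in[0,2)$ such that, for all $x\in\Omega$ and $u\in\mathbb U$,

$$\Delta|x|^\nu\le1,\qquad|f(x,u)-x|\le\Delta|x|^\nu(|x|+|u|),\qquad V^0(x)\le\frac\Gamma\Delta|x|^{2-\nu},$$

where $|x|^0=1$.

The case $\nu=0$ describes sampled plants. If $\dot x=F(x,u)$ with $|F(x,u)|\le K(|x|+|u|)$ is sampled with a small period $\tau$, one may take $\Delta=K\tau$ for the Euler model and $\Delta=e^{K\tau}-1$ for the exact model. The constant $\Gamma$ is independent of $\tau$ when $h^{-1}$ is linearly bounded and gives exponential decay in physical time, uniformly in $\tau$.

The case $\nu>0$ describes plants that slow down near the origin. An example is $f(x,u)=x+\Delta xu$ on $\Omega=[-1,1]$, with $\Delta\le1$ and $U=x^2+u^2$. The policy $h^{-1}(x)=-|x|/2$ gives $|x_{k+1}|=|x_k|-\Delta x_k^2/2$. Hence $V^0(x)=5|x|/(2\Delta)$, so that $\nu=1$ and $\Gamma=5/2$.

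**Definition 4.** A *modulus* is a nondecreasing function $\omega:(0,1]\to(0,1]$ such that $\omega(1)=1$ and $\omega(r)/r$ is nonincreasing. The seminorm $[e]_\omega$ is the least $\kappa$ such that

$$|e(x)-e(y)|\le\kappa\,(|x|+|y|)^2\,\omega\!\left(\frac{|x-y|}{|x|+|y|}\right)\qquad\text{for all distinct }x,y\in\Omega.$$

For $\omega\equiv1$, the bound (1) already gives $[\epsilon^i]_\omega\le c$. The moduli $r^\alpha$ give Hölder conditions. For the Lipschitz modulus $\omega(r)=r$ the seminorm is written $[e]_{\rm Lip}$. If $\Omega$ is convex and $e$ is locally Lipschitz, integration along segments shows that

$$|\nabla e(x)|\le K|x|\ \text{ a.e. on }\Omega\quad\Longrightarrow\quad[e]_{\rm Lip}\le K/2.\tag{17}$$

In what follows, $\lambda=(1+c)/(1-c)$.

**Theorem 2.** *Let Assumptions 1–3 hold and let $s\in\mathbb N$. In each of the following cases, the conclusions of Theorem 1 hold with $\eta=1-\theta$.*

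*(a) $\nu=0$, $[\epsilon^i]_\omega\le\kappa$ for all $i\ge-1$, and*

$$\theta:=18(2s+1)\lambda\Gamma\kappa\,\frac{\omega(\Delta)}{\Delta}<1.$$

*(b) $\nu\in[0,2)$, $[\epsilon^i]_{\rm Lip}\le\kappa$ for all $i\ge-1$, and*

$$\theta:=(2s+1)(6\lambda\Gamma)^{2/(2-\nu)}\kappa<1.$$

*Proof:* Take $\mathcal E=\{\epsilon^i:i\ge-1\}$, and let $\xi$ be a path from $x$ satisfying (13). Since $\eta\le1$, one has $J(\xi)\le\lambda V^0(x)$. Put

$$\ell=\sum_{j\ge0}\sup_i|\epsilon^i(\xi_{j+1})-\epsilon^i(\xi_j)|.$$

Each error tends to zero along the path, so $d(0,\xi_j)\le\ell$. By the triangle inequality, the second sum in (9) is at most $(t+1)\ell$. Hence $L_t(\xi)\le(2s+1)\ell$ for $t\le s$, and it suffices to show that $(2s+1)\ell\le\theta|x|^2$.

Write $w_j=|\xi_j|+|v_j|$, $b_j=|\xi_j|+|\xi_{j+1}|$ and $\delta_j=|\xi_{j+1}-\xi_j|$. Assumption 3 gives

$$\delta_j\le\Delta|\xi_j|^\nu w_j\le w_j,\qquad b_j\le3w_j,\qquad\sum_jw_j^2\le2J(\xi).$$

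(a) For fixed $\delta>0$, the function $b\mapsto b^2\omega(\delta/b)$ is nondecreasing on $[\delta,\infty)$. Each nonzero term of $\ell$ is therefore at most

$$9\kappa w_j^2\,\omega\big(\delta_j/(3w_j)\big)\le9\kappa w_j^2\,\omega(\Delta).$$

Thus $\ell\le18\kappa\omega(\Delta)J(\xi)\le18\kappa\lambda\Gamma|x|^2\omega(\Delta)/\Delta$, as required.

(b) Here $\ell\le\kappa\ell_1$, where $\ell_1=\sum_jb_j\delta_j$. Let $\rho=\max_j|\xi_j|$. Since $|\xi_j|^2-|\xi_{j+1}|^2\le b_j\delta_j$ and $\xi_j\to0$,

$$\rho^2\le\ell_1\le6\Delta\rho^\nu J(\xi).\tag{18}$$

It follows that $\ell_1$ is finite and $\ell_1\le6\lambda\Gamma\,\ell_1^{\nu/2}|x|^{2-\nu}$. Therefore $\ell_1\le(6\lambda\Gamma)^{2/(2-\nu)}|x|^2$, as required. ∎

Inequality (18) holds for every path, so it also shows that $V^0(x)\ge|x|^{2-\nu}/(6\Delta)$ for any choice of initial policy. If $\nu=0$, then $\gamma\ge1/(6\Delta)$, and both margins in (2) are below $3\Delta/2$. If $\nu>0$, no finite $\gamma$ exists. In both cases the margin of Theorem 2(b) is positive and does not involve $\Delta$.

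For critics that are linear in their parameters, the regularity of the errors can be deduced from (1). Let $\Omega$ be compact and convex, $\mathbb U=\mathbb R^m$, $Q=|x|^2$, $U=|x|^2+|u|^2$, and

$$f(x,u)=x+\Delta\big(a(x)+B(x)u\big).\tag{19}$$

Suppose that $a$, $B$ and $h^{-1}$ are $C^1$ and independent of $\Delta$, with $a(0)=0$ and $h^{-1}(0)=0$. Choose the unit of time so that $|a(x)|\le|x|$ and $\|B(x)\|\le1$ on $\Omega$.

Let the architecture $\mathcal F$ be a finite-dimensional space of $C^3$ functions on $\mathbb R^n$ that have bounded second and third derivatives and vanish at the origin together with their gradients. Suppose that no nonzero member vanishes identically on $\Omega$. Let $\mathcal G$ be the space of functions on $\Omega$ spanned by

$$|x|^2,\quad|h^{-1}|^2,\quad\psi,\quad\nabla\psi^Ta,\quad\nabla\psi^TBh^{-1},\quad\nabla\psi^TBB^T\nabla\tilde\psi\qquad(\psi,\tilde\psi\in\mathcal F).$$

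This space is finite-dimensional. Its members are $O(|x|^2)$ and have gradients $O(|x|)$. By equivalence of norms there is a constant $\beta$, independent of $\Delta$, such that

$$\sup_{x\in\Omega\setminus\{0\}}\frac{|\nabla e(x)|}{|x|}\le\beta\sup_{x\in\Omega\setminus\{0\}}\frac{|e(x)|}{|x|^2},\qquad e\in\mathcal G.\tag{20}$$

**Theorem 3.** *In the setting just described, fix $s\in\mathbb N$, $\Gamma>0$ and $c\in[0,1)$ with*

$$3(2s+1)\lambda\Gamma\beta c<1.$$

*There are $\Delta_0>0$ and $\eta>0$ such that the conclusions of Theorem 1 hold whenever $\Delta\le\Delta_0$, Assumptions 1 and 2 hold, $V^0\le\Gamma|x|^2/\Delta$ on $\Omega$, and all critics belong to $\mathcal F$.*

*Proof:* By Lemma 1, the functions $\psi=\Delta\hat V^i$ satisfy $|\psi|\le2\Gamma|x|^2$ on $\Omega$. They lie in a fixed bounded subset of $\mathcal F$, so their second and third derivatives are uniformly bounded on $\mathbb R^n$. All constants implied below are uniform in $x\in\Omega$, $i$, $\Delta\le1$, and the run.

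Write $z=a(x)+B(x)u$ and

$$G_\Delta(x,u)=|u|^2+\frac{\psi(x+\Delta z)-\psi(x)}{\Delta},\qquad G_0(x,u)=|u|^2+\nabla\psi(x)^Tz.$$

Differentiation gives

$$\nabla_uG_\Delta=2u+B^T\nabla\psi(x+\Delta z),$$

$$\nabla_xG_\Delta=\frac{\nabla\psi(x+\Delta z)-\nabla\psi(x)}{\Delta}+(\partial_xz)^T\nabla\psi(x+\Delta z).$$

By Taylor's formula, these differ from the corresponding gradients of $G_0$ by $O(\Delta|x|)$ whenever $|u|=O(|x|)$.

For $i\ge0$, one has $W^i=\hat V^i+|x|^2+H_\Delta$, where $H_\Delta(x)=\min_uG_\Delta(x,u)$. For small $\Delta$,

$$\nabla_u^2G_\Delta=2I+\Delta B^T\nabla^2\psi(x+\Delta z)B\succeq I.$$

The minimizer $u_\Delta(x)$ is therefore unique, and it is $C^1$ by the implicit function theorem. The minimizer of $G_0$ is $u_0=-B^T\nabla\psi/2=O(|x|)$. Strong convexity gives

$$|u_\Delta-u_0|\le|\nabla_uG_\Delta(x,u_0)|=O(\Delta|x|).$$

Put $H_0=G_0(x,u_0)=\nabla\psi^Ta-|B^T\nabla\psi|^2/4$. Then $\nabla H_\Delta=\nabla_xG_\Delta(x,u_\Delta)$ and $\nabla H_0=\nabla_xG_0(x,u_0)$. Since $\nabla_xG_0$ is affine in $u$ with bounded coefficients,

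$$\nabla(H_\Delta-H_0)=O(\Delta|x|).\tag{21}$$

For $i=-1$, the same expression for $W^i$ holds with $H_\Delta=G_\Delta(x,h^{-1}(x))$. With $H_0=G_0(x,h^{-1}(x))$, (21) follows from the chain rule.

In both cases $H_0\in\mathcal G$ and $H_\Delta(0)=H_0(0)=0$, so (21) gives $H_\Delta-H_0=O(\Delta|x|^2)$. By (6),

$$\epsilon^i=e^i-(H_\Delta-H_0),\qquad e^i:=\hat V^{i+1}-\hat V^i-|x|^2-H_0\in\mathcal G.$$

Thus $|e^i|\le(c+O(\Delta))|x|^2$. From (20) and (21), $|\nabla\epsilon^i|\le(\beta c+O(\Delta))|x|$. By (17), $[\epsilon^i]_{\rm Lip}\le\beta c/2+O(\Delta)$. Theorem 2(b) with $\nu=0$ now applies for all small $\Delta$, with $\theta$ bounded away from $1$. ∎

The constant $\beta$ is explicit for polynomial data. Wilhelmsen's inequality [10] states that a polynomial $e$ of degree at most $N$ satisfies $\max_K|\nabla e|\le(4N^2/w)\max_K|e|$ on a convex body $K$ of minimal width $w$. Suppose that $\mathcal G$ consists of such polynomials, and that $\Omega$ lies between the balls of radii $r_1\le r_2$ about the origin. Taking $K=\min\{1,|x|/r_1\}\,\Omega$ shows that (20) holds with $\beta=2N^2(r_2/r_1)^2$. Theorem 3 specifies the accuracy that suffices; it does not assert that a given architecture attains it.

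## VI. Analysis of the Sharpness of the Conditions

Both results of this section use errors that travel against the motion of the state as the iterations proceed. This mechanism appears in the examples of Bertsekas and Tsitsiklis [1] and of Scherrer and Lesner [11] for discounted error bounds. The first result shows that length determines the threshold, including its constant, whatever the family of errors.

**Theorem 4.** *Let $\mathbb U=\{0,1\}$, with $f(x,0)=x$, $U(x,0)=Q(x)$ and $f(x,1)=F(x)$. Let Assumption 1 hold with $h^{-1}\equiv1$. Let $\mathcal E$ be any nonempty family of functions with $|e|\le cQ$, where $c<1$, and put*

$$\Lambda=\sup_{x\in\Omega\setminus\{0\}}\frac1{Q(x)}\sum_{j\ge0}d\big(F^j(x),F^{j+1}(x)\big).$$

*(a) If $\Lambda<1$, every policy of every run with errors in $\mathcal E$ is asymptotically stabilizing on $\Omega$.*

*(b) If $\Lambda>1$, some policy of some run with errors in $\mathcal E$ has a nonzero closed-loop equilibrium, however ties are broken.*

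*Here runs are normalized as in Assumption 2(a).*

*Proof:* Both actions keep $\Omega$ invariant, so one may take $\bar r=\infty$. Also, $V^0(0)=0$ implies $F(0)=0$ and $U(0,1)=0$.

(a) Every path is an orbit of $F$ with pauses, and it can pause forever only at the origin. Since $d(y,y)=0$, pauses do not change $L_0$. Theorem 1 applies with $s=0$ and $\eta=\min\{1,1-\Lambda\}$.

(b) Choose $x$ whose orbit $x_j=F^j(x)$ satisfies $\sum_jd(x_j,x_{j+1})>Q(x)$. There are $M\in\mathbb N$ and $e_j\in\mathcal E$, with $e_j=e_M$ for $j\ge M$, such that

$$\sum_{j\ge0}\big(e_j(x_{j+1})-e_j(x_j)\big)>Q(x).\tag{22}$$

Indeed, the first $M$ terms can be made arbitrarily close to their suprema. The remaining terms sum to at most $2c\sum_{j\ge M}Q(x_j)$ in absolute value, and this tends to zero.

Take $\epsilon^{M-1-j}=e_j$ for $0\le j\le M$, and choose the later errors arbitrarily in $\mathcal E$. Define $\hat V^0$ as the sum of $U+\epsilon^{-1}$ along orbits of $F$. Suppose that $u=1$ is a minimizer in (5) at every state for $i=0,\dots,M$. Then

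$$\hat V^M(x)=V^0(x)+\sum_je_j(x_j),\qquad W^M(x)=V^0(x)+\sum_je_j(x_{j+1}).$$

By (22), $W^M(x)>Q(x)+\hat V^M(x)$. This contradicts (5) with $u=0$. Hence $u=0$ is the only minimizer at some state and some iteration. That state is an equilibrium of the corresponding policy. It is not the origin, where the two actions have equal value. ∎

The second result matches Theorem 2(a). It uses a Lipschitz plant with unconstrained control and quadratic utility, as in [2].

**Theorem 5.** *Let $s\in\mathbb N$, $\Delta\in(0,1]$ and $\Gamma\ge15$. There are a globally Lipschitz plant with $\Omega=\mathbb R^2$, $\mathbb U=\mathbb R$ and $U=|x|^2+u^2$, a Lipschitz initial policy, and a run with continuous critics, with the following properties.*

*(a) Assumptions 1–3 hold with $\nu=0$ and $c=10\Delta/\Gamma$. For every modulus $\omega$ and every $i\ge-1$,*

$$[\epsilon^i]_\omega\le\frac{20\Delta}{\Gamma\omega(\Delta)}.$$

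*(b) Under the schedule $i_k=i_0+sk$, there are arbitrarily small initial states whose trajectories do not converge to the origin, however ties are broken. This holds for every $i_0$ if $s\ge1$, and for all sufficiently large $i_0$ if $s=0$.*

*Proof:* Identify $\mathbb R^2$ with $\mathbb C$, and let $\iota$ be the imaginary unit. Put

$$q=1-\frac{3\Delta}\Gamma,\quad\mu=-\ln q,\quad\tau=\frac{\Delta}{2s+2},\quad N=\Big\lfloor\frac2\Delta\Big\rfloor,\quad\sigma=\frac{N\Delta}2,\quad\zeta=\mu+\iota\sigma.$$

Then $q\ge0.8$, $1-q\le\mu\le\Delta/4$, $N\ge2$ and $1/2<\sigma\le1$.

*The plant.* Set $f(0,u)=0$ and, for $x\ne0$,

$$f(x,u)=x\exp\Big(\iota\tau\big(s-(s+1)g\big)-\frac{\mu g}2\Big),\qquad g=\min\Big\{1,\max\Big\{0,\frac{u^2}{|x|^2}-1\Big\}\Big\}.$$

This map is positively homogeneous of degree one and locally Lipschitz away from $(0,0)$, so it is globally Lipschitz. The exponent has nonpositive real part, and hence

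$$|f(x,u)-x|\le\big((s+1)\tau+\mu/2\big)|x|\le\Delta|x|.$$

The policy $h^{-1}(x)=\sqrt2|x|$ gives $g=1$, $U=3|x|^2$ and $|f|^2=q|x|^2$. Therefore $V^0=p|x|^2$ with $p=3/(1-q)=\Gamma/\Delta$. Assumptions 1 and 3 follow.

*The critics.* Let $D=|1-e^{-\zeta}|$. Then

$$\frac D{|\zeta|}\ge\operatorname{Re}\int_0^1e^{-t\zeta}\,dt\ge q\,\frac{\sin\sigma}\sigma\ge0.8\sin1>\frac23.$$

One can thus choose $A>1/D$ so close to $1/D$ that

$$A|\zeta|\le3/2,\qquad\sqrt{A^2D^2-1}\le\Delta/\Gamma.\tag{23}$$

In particular, $A<3$. The sequence $A_i=\min\{A,3(1-q^i)\}$ starts at zero, is nondecreasing, and eventually equals $A$. It satisfies

$$0\le A_{i+1}-qA_i\le3(1-q)=9\Delta/\Gamma.\tag{24}$$

Define

$$\hat V^i(x)=\Big(p+A_i\sin\big(N(\arg x-i\tau)\big)\Big)|x|^2.$$

These functions are continuous, and $\hat V^0=V^0$, so $\epsilon^{-1}=0$. The other errors are defined by (5) and (6).

*The minimization.* Fix $i$ and $x\ne0$, and put $\phi=N(\arg x-i\tau+s\tau)$. Let $\Phi(g)$ be the least value of $\big(U(x,u)+\hat V^i(f(x,u))\big)/|x|^2$ among the controls that produce a given $g$. It is attained at $u=0$ if $g=0$, and at $u^2=(1+g)|x|^2$ otherwise. Since $N(s+1)\tau=\sigma$,

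$$\Phi(0)=1+p+A_i\sin\phi,\qquad\Phi(g)=2+g+pe^{-\mu g}+A_i\operatorname{Im}e^{\iota\phi-\zeta g}\quad(0<g\le1).$$

On $(0,1]$, the bound $\mu p\ge3$ and (23) give

$$\Phi'(g)\le1-e^{-\mu g}(\mu p-A|\zeta|)\le1-0.8\cdot1.5<0.$$

The minimum is therefore attained, and only $g=0$ and $g=1$ can be optimal. Moreover, $\Phi(1)=p+qA_i\sin(\phi-\sigma)$, and

$$\Phi(1)-\Phi(0)=-1-A_i\operatorname{Im}\big(e^{\iota\phi}(1-e^{-\zeta})\big)=A_iD\cos(\phi-\phi^*)-1\tag{25}$$

for an angle $\phi^*$ that depends only on $\zeta$.

*The errors.* Let $P_i(\phi)$ be the positive part of (25). Then $W^i=(\Phi(1)-P_i)|x|^2$, so

$$\epsilon^i(x)=E_i(\phi)|x|^2,\qquad E_i(\phi)=(A_{i+1}-qA_i)\sin(\phi-\sigma)+P_i(\phi).$$

Where $P_i>0$, one has $A_iD\cos(\phi-\phi^*)>1$, and both $P_i$ and $|P_i'|$ are at most $\sqrt{A^2D^2-1}$. By (23) and (24), $E_i$ is bounded in absolute value by $c=10\Delta/\Gamma<1$ and has Lipschitz constant at most $c$. This proves Assumption 2.

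It also gives $|\nabla\epsilon^i|\le c(2+N)|x|\le2cN|x|$ almost everywhere. With $r=|x-y|/(|x|+|y|)$, (1) and (17) yield

$$|\epsilon^i(x)-\epsilon^i(y)|\le c\,(|x|+|y|)^2\min\{1,Nr\}.$$

For every modulus,

$$\min\{1,Nr\}\le2\min\{1,r/\Delta\}\le2\omega(r)/\omega(\Delta).$$

This proves (a).

*The closed loop.* Let $\phi_k$ be the value of $\phi$ at $(i_k,x_k)$. Since $i_{k+1}=i_k+s$, a step with parameter $g$ gives $\phi_{k+1}=\phi_k-\sigma g$ modulo $2\pi$. Let $K$ be the first time at which $A_{i_K}D>1$. It exists under the conditions on $i_0$ in (b).

The angles $\phi$ with $A_{i_K}D\cos(\phi-\phi^*)>1$ form a nonempty open arc. Choose $\arg x_0$ so that $\phi_0-K\sigma$ lies in this arc and $\phi_0-k\sigma\not\equiv\phi^*$ for all $k<K$. The second requirement excludes only finitely many directions.

By (25), $g=1$ is the only optimal value at each time $k<K$, and $u=0$ is the only minimizer at time $K$. This control leaves $\phi_k$ unchanged. Since $A_i$ is nondecreasing, it remains the only minimizer at all later times. Hence $|x_k|=q^{K/2}|x_0|$ for all $k\ge K$. The magnitude $|x_0|>0$ was arbitrary, which proves (b). ∎

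**Corollary 2.** *Fix $s\in\mathbb N$, $\Delta\in(0,1]$, $\Gamma\ge15$ and a modulus $\omega$. Consider all problems and runs satisfying Assumptions 1–3 with $\nu=0$. Let $\kappa^*$ be the supremum of those $\kappa$ for which $\sup_i[\epsilon^i]_\omega\le\kappa$ guarantees asymptotic stability under every schedule of rate $s$. Then*

$$\frac1{20(2s+1)}\,\frac{\Delta}{\Gamma\omega(\Delta)}\le\kappa^*\le20\,\frac{\Delta}{\Gamma\omega(\Delta)}.$$

*In particular, for fixed $s$ and $\Gamma$, the margin stays away from zero as $\Delta\to0$ if and only if $\omega(r)=O(r)$.*

*Proof:* The upper bound is Theorem 5. Let $\kappa$ equal the stated lower bound. Since $\omega(\Delta)\ge\Delta$, one has $\kappa\le1/300$. Taking $y=0$ in Definition 4 shows that (1) holds with $c=\kappa$. Then $18\lambda<20$, and Theorem 2(a) applies. ∎

## VII. Conclusions

A stability criterion for stabilizing AVI was derived from the variation of the errors along trajectories. It contains the conditions of [2], [3]. For slowly moving plants with quadratic utility and Lipschitz errors, it gives margins that persist under fast sampling and that cover plants without a finite $\gamma$. For sampled plants, the worst-case order of the margin was determined for every modulus of continuity. Exactness of the threshold itself was shown only for fixed policies on the plants of Theorem 4. The best constants in Corollary 2, including their dependence on the rate $s$, remain open.
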